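# A Long-Step Infeasible Q Method for Second-Order Cone Programming with an Iteration Bound Linear in the Number of Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a long-step infeasible Q method for second-order cone programs with $n$ cones and linearly independent constraints. It keeps the Newton system, the update formula and the centrality condition of Alizadeh and Xia. It rescales blocks with close eigenvalues, uses a different step test, shifts the data within the tolerance, and returns an average of Newton points.

If the primal and the dual are feasible, the method reduces the residuals and the complementarity gap by a factor $\epsilon$ in finitely many iterations. If there is an optimal solution with zero gap, it takes $O(n(\chi+\log(1/\epsilon)))$ iterations for fixed neighborhood and centering parameters. Here $\chi$ compares the solution with the starting point, and $\chi\le2$ when the start is a large enough multiple of the identity. Strict feasibility, strict complementarity and nondegeneracy are not assumed.

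The argument extends to semidefinite programs. It also lowers the bound for the classical long-step infeasible method for linear programs, with a common step size and the usual large start, from $O(n^2\log(1/\epsilon))$ to $O(n\log(1/\epsilon))$.

**Key words.** Second-order cone programming, Q method, infeasible interior point method, wide neighborhood, iteration complexity.

## 1 Introduction

The Q method writes the primal and dual variables in a common frame and applies Newton's method to the eigenvalues and the frame. Alizadeh, Haeberly and Overton [2] proposed it for semidefinite programming (SDP). Alizadeh and Xia extended it to second-order cone programming (SOCP) [3] and to symmetric cones [4]. Their algorithm follows the long-step infeasible method of Kojima, Megiddo and Mizuno [6] for linear programming (LP): each Newton step aims at feasibility and at a fixed fraction of the current gap, and the iterates stay in a wide neighborhood of the central path.

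The convergence theory in [3] is conditional. Theorem 4.1 there leaves open that the Jacobians become singular. Theorem 5.1 there gives finite termination, without an iteration bound. It assumes strict feasibility, strict complementarity, primal and dual nondegeneracy, distinct eigenvalues in each nonzero block of the solution, and a start with small residuals and a small gap.

We replace these assumptions by primal and dual feasibility, and we bound the number of iterations. For a solvable problem and a large enough start the bound is $O(n\log(1/\epsilon))$. We keep the Newton system, the update formula and the centrality condition of [3], and make the following changes.

- A block with close eigenvalues is rescaled. Alternatively, the data can be rescaled once at the start, after which all frames are orthogonal.
- We use one common step size, and the residual inequalities in the neighborhood of [3] are replaced by a test on the step.
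- The point returned is a running average of the full Newton points. To control its complementarity gap, we shift $b$ and $c$ within the feasibility tolerance.

We know of no earlier iteration bound for a long-step Q method. The bound is also better than those for other directions. For infeasible methods that take plain Newton steps in the wide neighborhood, the best bound we know is $O(n^2\log(1/\epsilon))$. It is due to Zhang [15] and Mizuno [8] for LP (see [12, Chapter 6]), and to Rangarajan [10] for the Nesterov–Todd direction on symmetric cones. Our bound matches the one for *feasible* long-step methods [7, 11]. Bounds of order $n$ or $\sqrt n$ are known for other kinds of algorithms, which use narrow neighborhoods [8], second-order arcs [13], modified directions [1] or a self-dual embedding [14]. We do not improve the $\sqrt n$ bounds.

The closest work with a common frame is Permenter's geodesic method [9], which keeps the iterates exactly centered in the sense $x\circ z=\mu e$. Under strict feasibility, [9] proves an $O(\sqrt n)$ bound for short steps and global convergence for long steps. Our potential function adapts Lemma 3.6 of [9], where the squared length of the Newton step is subtracted from a divergence to a central point. Rescaling by cone automorphisms is standard [11], and a stopping test that excludes solutions from a region goes back to [6].

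The classical analysis bounds every Newton step separately. It needs residuals proportional to the initial ones, and the rotations of the Q method destroy this property. We bound the steps only on average, by showing that every very short step decreases a nonnegative potential by a constant.

In § 2 we study rescalings and rotations of one block, and in § 3 the Newton system. In § 4 we state the algorithm and bound its iterations without assuming feasibility. The main result, Theorem 5.1, is in § 5. LP and SDP are treated in § 6, and § 7 concludes.

### Notations

Let $\mathcal Q$ be the product of $n$ second-order cones of dimensions $n_i\ge2$. A block of dimension one can be padded with a zero column and a zero cost. We write $u\le_{\mathcal Q}v$ for $v-u\in\mathcal Q$, also for a single block. Every block of $e$ is $(1;0;\dots;0)$, and $R=\operatorname{Diag}(1,-1,\dots,-1)$. Norms are Euclidean for vectors and spectral for matrices. Arithmetic is exact.

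The problem is

$$
\min\{c^Tx: Ax=b,\ x\in\mathcal Q\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\in\mathcal Q\}. \tag{1}
$$

Throughout, $A$ has full row rank. For triples $w=(x,y,z)$ and $w'=(x',y',z')$ put

$$
\operatorname{gap}(w)=x^Tz,\qquad \langle w,w'\rangle=x^Tz'+x'^Tz .
$$

The pairing is nonnegative when $x,z,x',z'\in\mathcal Q$. If $w$ and $w'$ satisfy the linear equations of (1), then $(x-x')^T(z-z')=0$, and

$$
\langle w,w'\rangle=\operatorname{gap}(w)+\operatorname{gap}(w'),\qquad \operatorname{gap}(w)=c^Tx-b^Ty. \tag{2}
$$

An *optimal triple* is a feasible triple with zero gap.

## 2 Basic Properties

This section supplies two tools. In §§ 2.1 we separate the eigenvalues of a block without moving the point. In §§ 2.2 we bound the error made by linearizing a rotation.

### 2.1 Frames and Separation

For a block of dimension $n_i$ and $h\in\mathbb R^{n_i-2}$, write

$$
[a_1,a_2,h]=\Big(\frac{a_1+a_2}2;\ \frac{a_1-a_2}2;\ h\Big).
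$$

This vector $v$ has $v^TRv=a_1a_2-\|h\|^2$. It lies in the cone iff $a_1,a_2\ge0$ and $a_1a_2\ge\|h\|^2$. Also,

$$
[a_1,a_2,h]^T[a_1',a_2',h']=\tfrac12(a_1a_1'+a_2a_2')+h^Th'. \tag{3}
$$

A *frame* is a block diagonal matrix $Q$ whose blocks satisfy $Q_i^TRQ_i=R$ and map the cone onto itself. Frames form a group that is closed under transposition. Those used in [3] are the orthogonal ones.

An *iterate* $(\lambda,\omega,y,Q)$, with positive $\lambda,\omega\in\mathbb R^{2n}$, represents the triple $w=(x,y,z)$ with

$$
x_i=Q_i[(\lambda_i)_1,(\lambda_i)_2,0],\qquad z_i=Q_i^{-T}[(\omega_i)_1,(\omega_i)_2,0].
$$

Inside a block we drop the index $i$. In sums over $j$, the index runs over all $2n$ pairs $(\lambda_j,\omega_j)$. Put

$$
u_j=\lambda_j\omega_j,\qquad \mu=\frac1{2n}\sum_ju_j=\frac{x^Tz}n .
$$

We call the iterate *separated* if $\lambda_1\ge2\lambda_2$ and $\omega_2\ge2\omega_1$ in each block with $n_i\ge3$.

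**Proposition 2.1** *Every iterate can be made separated without changing $w$. The products $u_j$ are at most permuted.*

**Proof:** Consider a block with $n_i\ge3$. If $\lambda_1<\lambda_2$, exchange the labels 1 and 2 in both $\lambda$ and $\omega$, and multiply $Q$ on the right by the orthogonal matrix $\operatorname{Diag}(1,-1,I)$.

For $\tau>0$, let $T_\tau[a_1,a_2,h]=[\tau a_1,a_2/\tau,h]$. This matrix is a symmetric frame. The *boost*

$$
\lambda\leftarrow(\tau\lambda_1,\lambda_2/\tau),\qquad \omega\leftarrow(\omega_1/\tau,\tau\omega_2),\qquad Q\leftarrow QT_\tau^{-1}
$$

preserves $x$, $z$ and both products. It multiplies $\lambda_1/\lambda_2$ and $\omega_2/\omega_1$ by $\tau^2$. If the block is not yet separated, take $\tau^2=\max\{2\lambda_2/\lambda_1,\ 2\omega_1/\omega_2\}$. ■

### 2.2 Rotations

For $s\in\mathbb R^{n_i-2}$, let

$$
S=\begin{pmatrix}0&0&0\\0&0&s^T\\0&-s&0\end{pmatrix}.
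$$

As in [3], let $U(s)$ be either the Cayley transform $(I+S/2)(I-S/2)^{-1}$ or $\exp S$. It is a plane rotation by the angle $\varphi=2\arctan(t/2)$ or $\varphi=t$, respectively, where $t=\|s\|$. In both cases $0\le\varphi\le t$ and $t-\varphi\le t^3/12$. Hence

$$
1-\cos\varphi\le t^2/2,\qquad |t-\sin\varphi|\le t^3/2 .
$$

For $s\ne0$ and $\xi=(a_1-a_2)/2$,

$$
U(s)[a_1,a_2,0]=\big[a_1-\xi(1-\cos\varphi),\ a_2+\xi(1-\cos\varphi),\ -\xi\sin\varphi\; s/\|s\|\big]. \tag{4}
$$

When $n_i=2$, $s$ is absent and $U=I$.

**Proposition 2.2** *Let $a_1,a_2>0$, $L=\max\{a_1,a_2\}$ and $l=\min\{a_1,a_2\}$. Suppose that $L\ge2l$, and that $d\ge0$ and $\alpha>0$ satisfy*

$$
|\Delta a_j|\le d\,a_j\ \ (j=1,2),\qquad \|s\|^2\le4d^2l/L,\qquad \alpha d\le1/4 .
$$

*Then, with $a^+=a+\alpha\Delta a$,*

$$
U(\alpha s)[a_1^+,a_2^+,0]\ \le_{\mathcal Q}\ \big[a_1^+,a_2^+,\tfrac\alpha2(a_2-a_1)s\big]+8\alpha^2d^2[a_1,a_2,0].
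$$

**Proof:** The case $s=0$ is clear. Otherwise put $\eta=\alpha d$ and $t=\alpha\|s\|$. Then $t\le2\eta\sqrt{l/L}$ and $t^2\le2\eta^2$. The number $\xi^+=(a_1^+-a_2^+)/2$ satisfies $|\xi^+|\le L$ and $|\xi^+-\xi|\le\eta L$.

By (4), the left side minus the first term on the right has the form $[-f,f,h]$, where

$$
|f|=|\xi^+|(1-\cos\varphi)\le Lt^2/2\le2\eta^2l,
$$

$$
\|h\|=|\xi^+\sin\varphi-\xi t|\le Lt\,(\eta+t^2/2)\le3\eta^2\sqrt{a_1a_2}.
$$

So the first two entries of $8\eta^2[a_1,a_2,0]-[-f,f,h]$ are at least $6\eta^2a_1$ and $6\eta^2a_2$. Their product is at least $\|h\|^2$, and the vector is in the cone. ■

## 3 The Newton System

In this section we show that the Newton system is nonsingular at every separated iterate. We also relate the length of its solution to the gap after a full linear step.

Fix $0<\gamma<1$ and $0<\sigma_1<\sigma_2<1$. Unless stated otherwise, constants in $O(\cdot)$ depend only on these three numbers. The neighborhood is

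$$
\mathcal N(\gamma)=\{(\lambda,\omega,y,Q):\ \lambda>0,\ \omega>0,\ u_j\ge\gamma\mu\text{ for all }j\}.
$$

A step of size $\alpha$ along $(\Delta\lambda,\Delta\omega,\Delta y,s)$ gives

$$
\big(\lambda+\alpha\Delta\lambda,\ \ \omega+\alpha\Delta\omega,\ \ y+\alpha\Delta y,\ \ Q\operatorname{Diag}(U(\alpha s_i))\big). \tag{5}
$$

We write $x(\alpha)$, $z(\alpha)$, $u_j(\alpha)$ and $\mu(\alpha)$ for the quantities at this point. The derivatives of $x(\alpha)$ and $z(\alpha)$ at zero are, block by block,

$$
\Delta x=Q\big[\Delta\lambda_1,\Delta\lambda_2,\tfrac12(\lambda_2-\lambda_1)s\big],\qquad
\Delta z=Q^{-T}\big[\Delta\omega_1,\Delta\omega_2,\tfrac12(\omega_2-\omega_1)s\big].
$$

The Newton system is

$$
\begin{aligned}
A(x+\Delta x)&=b,\\
A^T(y+\Delta y)+z+\Delta z&=c,\\
\lambda_j\Delta\omega_j+\omega_j\Delta\lambda_j&=\sigma_1\mu-u_j\quad\text{for all }j .
\end{aligned} \tag{6}
$$

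For orthogonal $Q$ this is system (15) of [3]. In general it is that system for the equivalent data $(AQ,b,Q^Tc)$.

We call $w+\Delta w=(x+\Delta x,y+\Delta y,z+\Delta z)$ the *Newton point*. It satisfies the linear equations but need not lie in the cone. At a separated iterate we measure the direction by

$$
D=\frac1\mu\Big\{\sum_j\Big(\frac{\omega_j}{\lambda_j}\Delta\lambda_j^2+\frac{\lambda_j}{\omega_j}\Delta\omega_j^2\Big)+\sum_{\text{blocks}}(\lambda_1-\lambda_2)(\omega_2-\omega_1)\|s\|^2\Big\}.
$$

This is a positive definite quadratic form in $(\Delta\lambda,\Delta\omega,s)$.

**Lemma 3.1** *At a separated iterate in $\mathcal N(\gamma)$, system (6) has a unique solution. With $\rho=(1+\sigma_1^2/\gamma)/2$, it satisfies*

$$
g:=\operatorname{gap}(w+\Delta w)\le\mu\,(\rho n-D/4). \tag{7}
$$

**Proof:** For any direction, put $r_j=\lambda_j\Delta\omega_j+\omega_j\Delta\lambda_j$. Then

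$$
\frac{r_j^2}{u_j}=\frac{\omega_j}{\lambda_j}\Delta\lambda_j^2+\frac{\lambda_j}{\omega_j}\Delta\omega_j^2+2\Delta\lambda_j\Delta\omega_j .
$$

Together with (3), this gives

$$
x^T\Delta z+z^T\Delta x=\frac12\sum_jr_j,\qquad
\Delta x^T\Delta z=\frac14\sum_j\frac{r_j^2}{u_j}-\frac{\mu D}4. \tag{8}
$$

System (6) is square. A solution of its homogeneous version has $r=0$ and $\Delta x^T\Delta z=0$, so $D=0$. Then $\Delta\lambda$, $\Delta\omega$ and $s$ vanish. So does $\Delta y$, because $A$ has full row rank.

For the solution of (6) we have $r_j=\sigma_1\mu-u_j$, and (8) yields

$$
g=\frac14\sum_j\Big(u_j+\frac{\sigma_1^2\mu^2}{u_j}\Big)-\frac{\mu D}4 .
$$

Now use $\sum_ju_j=2n\mu$ and $u_j\ge\gamma\mu$. ■

## 4 The Algorithm

We state the algorithm in §§ 4.1 and count its iterations in §§ 4.2. Problem (1) need not be feasible in this section.

### 4.1 Algorithm Description

Put

$$
\kappa=\frac{\sigma_1}4,\qquad \theta=1-\kappa,\qquad C=\frac\rho\kappa,\qquad
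\bar\alpha=\min\Big\{\frac{\gamma\sigma_1}{32},\ (1-\gamma)\sigma_1,\ \sigma_2-\sigma_1\Big\}.
$$

A step size $\alpha\in(0,1]$ is *acceptable* if

- **(S1)** the point (5) is in $\mathcal N(\gamma)$;
- **(S2)** $(1-\theta\alpha+\kappa\alpha)\mu\le\mu(\alpha)\le(1-\alpha(1-\sigma_2))\mu$;
- **(S3)** $x(\alpha)\le_{\mathcal Q}x+\alpha\Delta x+\kappa\alpha x$ and $z(\alpha)\le_{\mathcal Q}z+\alpha\Delta z+\kappa\alpha z$.

Condition (S1) and the right half of (S2) come from [3, 6]. The other conditions take the place of the residual inequalities there. Checking them requires no linear solve.

**Algorithm 1**

Choose $\epsilon\in(0,1)$, $\Upsilon>0$, and an iterate in $\mathcal N(\gamma)$ representing $w^0$. Any iterate qualifies if $\gamma$ is small enough. Set $\hat w^0=w^0$, $\nu_0=1$, $\pi_0=0$ and $k=0$.

Repeat the following until **(T1)** $\mu_k\le\epsilon\mu_0$, or **(T2)** $\pi_k<-\nu_k\Upsilon$.

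1. Make the iterate separated, as in Proposition 2.1.
2. Solve (6). Let $D_k$ and $g_k$ be the values of $D$ and $g$.
3. Choose any acceptable $\alpha_k\ge\frac12\min\{1,\bar\alpha/D_k\}$, where $\bar\alpha/0=\infty$. Move to the point (5).
4. Update the averages:
$$
\begin{aligned}
\hat w^{k+1}&=(1-\theta\alpha_k)\hat w^k+\theta\alpha_k(w^k+\Delta w^k),\\
\pi_{k+1}&=(1-\theta\alpha_k)\pi_k+\theta\alpha_kg_k,\\
\nu_{k+1}&=(1-\theta\alpha_k)\nu_k .
\end{aligned}
$$
5. Increase $k$ by one.

Return $\hat w^k=(\hat x^k,\hat y^k,\hat z^k)$.

By Lemma 4.1 below, the first acceptable number among $1,\frac12,\frac14,\dots$ is a valid choice in step 3. So is any longer acceptable step. Every valid choice satisfies

$$
\alpha_k(1+D_k)\ge\bar\alpha/2. \tag{9}
$$

### 4.2 Convergence Analysis

**Lemma 4.1** *At a separated iterate in $\mathcal N(\gamma)$, every $\alpha\in(0,1]$ with $\alpha D\le\bar\alpha$ is acceptable.*

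**Proof:** Put $d=\sqrt{D/\gamma}$. Since $u_j\ge\gamma\mu$, the definition of $D$ gives $|\Delta\lambda_j|\le d\lambda_j$ and $|\Delta\omega_j|\le d\omega_j$. In a block with $n_i\ge3$, separation gives

$$
4(\lambda_1-\lambda_2)(\omega_2-\omega_1)\ge\lambda_1\omega_2\ge\gamma\mu\max\{\lambda_1/\lambda_2,\ \omega_2/\omega_1\}.
$$

Therefore $\|s\|^2\le4d^2\min\{\lambda_2/\lambda_1,\ \omega_1/\omega_2\}$.

Next, $\alpha^2d^2\le\alpha\bar\alpha/\gamma\le\alpha\sigma_1/32$. Thus $\alpha d\le1/4$ and $8\alpha^2d^2\le\kappa\alpha$. In particular, the new eigenvalues are positive.

Apply Proposition 2.2 to $\lambda$ and to $\omega$, and multiply by $Q$ and $Q^{-T}$ respectively. Since $U^{-T}=U$, this proves (S3) in blocks with $n_i\ge3$. In blocks with $n_i=2$ the update is linear, and (S3) is immediate.

By (6),

$$
u_j(\alpha)=(1-\alpha)u_j+\alpha\sigma_1\mu+\alpha^2\Delta\lambda_j\Delta\omega_j .
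$$

Moreover, $\alpha^2\sum_j|\Delta\lambda_j\Delta\omega_j|\le\alpha^2\mu D/2\le\alpha\bar\alpha\mu/2$. Hence

$$
|\mu(\alpha)-(1-\alpha+\alpha\sigma_1)\mu|\le\alpha\bar\alpha\mu/4 .
$$

This gives (S2), because $1-\theta\alpha+\kappa\alpha=1-\alpha+\alpha\sigma_1/2$. Finally,

$$
u_j(\alpha)-\gamma\mu(\alpha)\ge\alpha\mu\big((1-\gamma)\sigma_1-\tfrac34\bar\alpha\big)\ge0,
$$

which proves (S1). ■

The next lemma shows that the average stays in the cone, and that its residuals are exactly proportional to the initial ones.

**Lemma 4.2** *For every $k$, the following hold.*

*(a) $\hat x^k\ge_{\mathcal Q}\theta x^k$ and $\hat z^k\ge_{\mathcal Q}\theta z^k$.*

*(b) $0<\nu_k\le\mu_k/\mu_0$ and $\pi_k\le Cn\mu_k$.*

*(c) The primal and dual residuals of $\hat w^k$ are $\nu_k$ times those of $w^0$. Also,*

$$
c^T\hat x^k-b^T\hat y^k=\nu_k(c^Tx^0-b^Ty^0)+\pi_k,\qquad
\operatorname{gap}(\hat w^k)\le(1-\nu_k)\pi_k+\nu_k\langle w^0,\hat w^k\rangle .
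$$

*(d) If $w'$ satisfies the linear equations of (1), then*

$$
\langle\hat w^k,w'\rangle=\nu_k\langle w^0,w'\rangle+(1-\nu_k)\operatorname{gap}(w')+\pi_k .
$$

**Proof:** All statements are clear for $k=0$.

(a) By induction and (S3), with $\alpha=\alpha_k$,

$$
\hat x^{k+1}\ge_{\mathcal Q}\theta\big((1-\theta\alpha)x^k+\alpha(x^k+\Delta x^k)\big)
=\theta\big(x^k+\alpha\Delta x^k+\kappa\alpha x^k\big)\ge_{\mathcal Q}\theta x^{k+1}.
$$

The same computation applies to $z$.

(b) The bound on $\nu_k$ follows from $\mu_{k+1}\ge(1-\theta\alpha_k)\mu_k$. By induction, (7) and (S2),

$$
\pi_{k+1}\le(1-\theta\alpha_k)Cn\mu_k+\alpha_k\rho n\mu_k=Cn(1-\theta\alpha_k+\kappa\alpha_k)\mu_k\le Cn\mu_{k+1}.
$$

(c), (d) For $k\ge1$, write $\hat w^k=\nu_kw^0+(1-\nu_k)\tilde w$. Here $\tilde w$ is a convex combination of Newton points, so it satisfies the linear equations. By (2), the gap is affine on the solutions of those equations. Hence $(1-\nu_k)\operatorname{gap}(\tilde w)=\pi_k$.

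This gives the residuals and the objective gap in (c). Part (d) follows from (2) applied to $\tilde w$ and $w'$. Finally, expanding $\operatorname{gap}(\hat w^k-\nu_kw^0)=(1-\nu_k)\pi_k$ gives

$$
\operatorname{gap}(\hat w^k)=(1-\nu_k)\pi_k+\nu_k\langle w^0,\hat w^k\rangle-\nu_k^2n\mu_0 . \qquad ■
$$

**Theorem 4.1** *Algorithm 1 is well defined, and it stops after at most*

$$
1+\frac{32}{3\bar\alpha}\Big(\frac\Upsilon{\mu_0}+\frac{1+2\rho/\sigma_1}{1-\sigma_2}\;n\ln\frac1\epsilon\Big)
$$

*iterations. At termination one of the following holds.*

*(a) Test (T2) holds. Then (1) has no optimal triple $w^*$ with $\langle w^0,w^*\rangle\le\Upsilon$.*

*(b) Only (T1) holds. Then $\hat x^k$ and $\hat z^k$ are in the interior of $\mathcal Q$, the residual norms of $\hat w^k$ are at most $\epsilon$ times those of $w^0$, and*

$$
|c^T\hat x^k-b^T\hat y^k|\le\epsilon\big(|c^Tx^0-b^Ty^0|+\Upsilon+Cn\mu_0\big).
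$$

**Proof:** Proposition 2.1 and Lemmas 3.1 and 4.1 show that every iteration can be carried out. To count the iterations we use the potential

$$
W_k=\frac{\pi_k+\nu_k\Upsilon}{\mu_k}.
$$

Suppose neither test holds at the indices $0,\dots,K$. Then $W_0,\dots,W_K\ge0$ and $\mu_K>\epsilon\mu_0$. By step 4,

$$
\mu_{k+1}W_{k+1}=(1-\theta\alpha_k)\mu_kW_k+\theta\alpha_kg_k .
$$

Condition (S2) gives $(1-\theta\alpha_k)\mu_k\le\mu_{k+1}$ and $1\le\mu_k/\mu_{k+1}\le2/\sigma_1$. Also $3/4\le\theta\le1$. So for $k<K$, (7) and then (9) yield

$$
W_{k+1}\le W_k+\frac{2\rho}{\sigma_1}n\alpha_k-\frac3{16}\alpha_kD_k
\le W_k+\Big(1+\frac{2\rho}{\sigma_1}\Big)n\alpha_k-\frac{3\bar\alpha}{32}. \tag{10}
$$

The right half of (S2) gives

$$
(1-\sigma_2)\sum_{k<K}\alpha_k\le\ln\frac{\mu_0}{\mu_K}<\ln\frac1\epsilon. \tag{11}
$$

Sum (10) over $k<K$, and use (11), $W_0=\Upsilon/\mu_0$ and $W_K\ge0$. This proves the iteration bound.

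For an optimal triple $w^*$, Lemma 4.2(a),(d) give

$$
0\le\langle\hat w^k,w^*\rangle=\nu_k\langle w^0,w^*\rangle+\pi_k ,
$$

which proves (a). In case (b), Lemma 4.2(b) gives $\nu_k\le\epsilon$ and $-\epsilon\Upsilon\le\pi_k\le\epsilon Cn\mu_0$. The claims follow from Lemma 4.2(a),(c). ■

## 5 Finite Convergence

Theorem 4.1 controls the objective gap, while the stopping rule of [3] uses $x^Tz$. In this section we bound $x^Tz$ as well. We bound the iterates in §§ 5.1. In §§ 5.2 we show that one initial boost keeps them separated, and then state the main theorem.

Let $\epsilon\in(0,1)$. We call $w$ an *$\epsilon$-solution* of (1) if $x,z\in\mathcal Q$, and both residual norms and $x^Tz$ are at most $\epsilon$ times their values at $w^0$. A small enough $\epsilon$ meets any positive tolerances $(\epsilon_p,\epsilon_d,\epsilon_c)$ of [3].

**Algorithm 2**

Put $\delta=\epsilon/2$ and

$$
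b_\delta=(1-\delta)b+\delta Ax^0,\qquad c_\delta=(1-\delta)c+\delta(A^Ty^0+z^0).
$$

Run Algorithm 1 on the data $(A,b_\delta,c_\delta)$, without (T1) and (T2). Stop as soon as $\hat w^k$ is an $\epsilon$-solution of the original problem.

Suppose that (1) has a feasible triple $w'$. For the analysis only, define

$$
\chi=1+\frac{\langle w^0,w'\rangle+2\operatorname{gap}(w')/\epsilon}{n\mu_0},\qquad
\epsilon'=\frac{\delta}{\chi+C}. \tag{12}
$$

### 5.1 Boundedness of Iterates

**Lemma 5.1** *The shifted problem has an optimal triple $w_\delta$ with $\langle w^0,w_\delta\rangle\le\chi n\mu_0$. The averages in Algorithm 2 satisfy*

$$
\langle w^0,\hat w^k\rangle\le\Big(\chi+\frac{\mu_k}{\epsilon'\mu_0}\Big)n\mu_0. \tag{13}
$$

**Proof:** The triple $w^\circ=\delta w^0+(1-\delta)w'$ is strictly feasible for the shifted problem. By (12),

$$
\operatorname{gap}(w^\circ)\le\delta^2n\mu_0+\delta\langle w^0,w'\rangle+\operatorname{gap}(w')\le\delta\chi n\mu_0,
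$$

$$
\langle w^0,w^\circ\rangle\le2\delta n\mu_0+\langle w^0,w'\rangle\le\chi n\mu_0 .
$$

Also, $\delta\langle w^0,w\rangle\le\langle w^\circ,w\rangle$ for every $w$ with $x,z\in\mathcal Q$.

When both members of a conic primal-dual pair are strictly feasible, their optimal values are attained and equal [5]. So $w_\delta$ exists. By (2),

$$
\delta\langle w^0,w_\delta\rangle\le\langle w^\circ,w_\delta\rangle=\operatorname{gap}(w^\circ)\le\delta\chi n\mu_0 .
$$

Similarly, Lemma 4.2(a),(b),(d) give

$$
\delta\langle w^0,\hat w^k\rangle\le\langle w^\circ,\hat w^k\rangle\le\chi n\mu_k+\delta\chi n\mu_0+Cn\mu_k .
$$

Dividing by $\delta$ gives (13). ■

**Lemma 5.2** *If $\mu_k\le\epsilon'\mu_0$, then $\hat w^k$ is an $\epsilon$-solution of (1).*

**Proof:** The cone constraints hold by Lemma 4.2(a). By Lemma 4.2(b), $\nu_k\le\epsilon'\le\delta$. For the original data, the residuals of $\hat w^k$ are those of $w^0$ multiplied by $\delta+(1-\delta)\nu_k\le\epsilon$. By Lemma 4.2(b),(c) and (13),

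$$
\operatorname{gap}(\hat w^k)\le\epsilon'(C+\chi+1)n\mu_0\le\epsilon n\mu_0 . \qquad ■
$$

### 5.2 Separation of Iterates

**Lemma 5.3** *There is a number $\tau_0$, depending only on the start, $\chi$, $\epsilon$ and the parameters, with the following property. If each block of the start is boosted by $\tau\ge\tau_0$, then Algorithm 2 performs no further boost.*

**Proof:** Let $\lambda^0,\omega^0,Q^0$ describe the start before the boost. The boost does not change $w^0$. By Lemma 4.2(a) and (13),

$$
\langle w^0,w^k\rangle\le M_0:=(\chi+1/\epsilon')n\mu_0/\theta .
$$

Put $M=2M_0/\min_j\min\{\lambda_j^0,\omega_j^0\}$. Fix a block with $n_i\ge3$, and write

$$
(Q^0)^{-1}x^k=[a_1,a_2,h],\qquad (Q^0)^Tz^k=[a_1',a_2',h'].
$$

By (3), the four numbers $a_1,a_2,a_1',a_2'$ lie in $[0,M]$. Frames preserve $v^TRv$, so the current eigenvalues satisfy $\lambda_1\lambda_2\le Ma_1$ and $\omega_1\omega_2\le M^2$.

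If iteration $k$ is executed, then $\mu_k>\epsilon'\mu_0$ by Lemma 5.2. Centrality therefore gives

$$
\lambda_1\lambda_2=\frac{u_1u_2}{\omega_1\omega_2}\ge\frac{(\gamma\epsilon'\mu_0)^2}{M^2}.
$$

Suppose no further boost has occurred so far. After the relabeling in step 1, we have $\lambda_1\ge\lambda_2$. The frame is $Q^0T_\tau^{-1}V$, where $V$ is orthogonal and fixes the first coordinate. Thus $V[\lambda_1,\lambda_2,0]=[\tau a_1,a_2/\tau,h]$, and so $2\lambda_1\ge\tau a_1$. Consequently,

$$
\frac{\lambda_1}{\lambda_2}\ge\frac{\tau^2a_1^2}{4\lambda_1\lambda_2}\ge\frac{\tau^2\lambda_1\lambda_2}{4M^2}\ge\frac{\tau^2(\gamma\epsilon'\mu_0)^2}{4M^4}.
$$

For $\tau\ge\tau_0:=4\sqrt n\,M^2/(\gamma^{3/2}\epsilon'\mu_0)$, this is at least $4n/\gamma$. Since $u_2\ge\gamma\mu_k$ and $u_1\le2n\mu_k$, we also get

$$
\frac{\omega_2}{\omega_1}=\frac{u_2}{u_1}\cdot\frac{\lambda_1}{\lambda_2}\ge2 .
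$$

So the block is already separated. ■

We can now put the pieces together.

**Theorem 5.1** *Suppose that $A$ has full row rank and that both problems in (1) are feasible. Let $w'$ be any feasible triple, and define $\chi$ by (12). From any start in $\mathcal N(\gamma)$, Algorithm 2 returns an $\epsilon$-solution after*

$$
O\big(n(\chi+\ln(1/\epsilon))\big)
$$

*iterations, each of which solves (6) once. If there is an optimal triple $w^*$, one may take*

$$
\chi=1+\frac{(x^0)^Tz^*+(x^*)^Tz^0}{(x^0)^Tz^0},
$$

*which does not depend on $\epsilon$. After one sufficiently large initial boost, the same bound holds with all frames orthogonal in the rescaled problem.*

**Proof:** Consider Algorithm 1 on the shifted data, with tolerance $\epsilon'$, with $\Upsilon=\chi n\mu_0$, and with the same step sizes as Algorithm 2. By Lemma 5.1 and Theorem 4.1(a), test (T2) never holds.

So, unless Algorithm 2 has already stopped, Theorem 4.1 gives $\mu_k\le\epsilon'\mu_0$ within $O(n\chi+n\ln(1/\epsilon'))$ iterations. At that point Algorithm 2 stops, by Lemma 5.2. The bound follows from $\ln(1/\epsilon')=\ln(1/\epsilon)+O(\chi)$.

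For the last claim, let $G$ be the initial frame after the boost of Lemma 5.3. Every later frame is $G$ times an orthogonal frame. In the problem with data $(AG,b_\delta,G^Tc_\delta)$, all frames are therefore orthogonal. ■

Restarts make the dependence on the size of the solution logarithmic, even when that size is unknown.

**Corollary 5.1** *Suppose (1) has an optimal triple $w^*$. Put $\zeta^*=e^T(x^*+z^*)/n$ and $\Gamma=2+n+\|b\|+\|c\|+\|Ae\|$. For $\varepsilon\in(0,1)$, a triple with $x,z\in\mathcal Q$, residual norms at most $\varepsilon$ and $x^Tz\le\varepsilon$ can be found in $O(n\ln(\Gamma(1+\zeta^*)/\varepsilon))$ iterations, without knowing $\zeta^*$.*

**Proof:** For $l=0,1,\dots$, put $\zeta=(\Gamma/\varepsilon)^{2^l}$. Run Algorithm 2 from $x^0=z^0=\zeta e$, $y^0=0$, with $\epsilon=\varepsilon/(\Gamma\zeta^2)$. Abandon the run if it exceeds the bound of Theorem 5.1 for $\chi=2$.

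The initial residual norms and gap are at most $\Gamma\zeta^2$, so a completed run gives the required triple. Since $\chi=1+\zeta^*/\zeta$, a run is completed once $\zeta\ge\zeta^*$. Each run costs $O(n\ln\zeta)$ iterations, and $\ln\zeta$ doubles from one run to the next. Summing gives the bound. ■

**Remark 5.1** The output can be given a common orthogonal frame. Let $x$ and $z$ be the positive and negative parts in the spectral decomposition of $\hat x-\hat z$. They share a frame, and $x^Tz=0$. The vector $v=\hat x-x=\hat z-z$ satisfies

$$
\hat x^T\hat z=\hat x^Tz+\hat z^Tx+\|v\|^2\ge\|v\|^2 .
$$

So each residual norm increases by at most $\max\{1,\|A\|\}\sqrt{\hat x^T\hat z}$.

## 6 Linear and Semidefinite Programs

In §§ 6.1 we apply the counting argument to the classical algorithm for LP. In §§ 6.2 we extend the results to the Q method for SDP.

### 6.1 Linear Programs

If every $n_i=2$ and $Q=I$, then (1) is a linear program in the $2n$ variables $\lambda_j$, and (6) is the usual primal-dual Newton system. No rescaling, averaging or shift is needed. In this subsection let $\nu_k=\prod_{l<k}(1-\alpha_l)$. The residuals of $w^k$ itself are $\nu_k$ times those of $w^0$.

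Fix $\beta\ge1$. The classical step rule requires (S1), the right half of (S2), and

$$
\nu_{k+1}\le\beta\mu_{k+1}/\mu_0 .
$$

The left half of (S2) preserves this last inequality. So by Lemma 4.1, all steps with $\alpha D_k\le\bar\alpha$ obey the rule. We allow any step that obeys the rule and satisfies (9). Taking the largest one gives Algorithm IPF of [12, Chapter 6] with a fixed centering parameter.

**Theorem 6.1** *Suppose the linear program has an optimal triple $w^*$, and put $\chi=1+\langle w^0,w^*\rangle/(n\mu_0)$. Then this algorithm reaches $\mu_k\le\epsilon\mu_0$ and $\nu_k\le\beta\epsilon$ within $O(\chi n(1+\ln(1/\epsilon)))$ iterations. The constant also depends on $\beta$.*

For the usual start, a multiple of the identity that dominates $x^*$ and $z^*$, we have $\chi\le3$.

**Proof:** Put $B_k=\langle w^k,w^*\rangle\ge0$. By (2),

$$
B_{k+1}=(1-\alpha_k)B_k+\alpha_kg_k .
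$$

We first show that $B_k\le C'\chi n\mu_k$ for a constant $C'$.

By (7) and induction, $B_k\le(\chi+\rho)n\mu_0$. If $\nu_k\ge1/2$, then $\mu_0\le2\beta\mu_k$, and the claim follows. If $\nu_k<1/2$, put $w^\circ=\nu_kw^0+(1-\nu_k)w^*$. This triple has the same residuals as $w^k$, so the first identity in (2) applies to the pair. It gives

$$
B_k/2\le\langle w^k,w^\circ\rangle=n\mu_k+\operatorname{gap}(w^\circ)\le n\mu_k+\nu_k\chi n\mu_0\le(1+\beta\chi)n\mu_k .
$$

Using the claim and (7), we obtain

$$
\begin{aligned}
\frac{B_{k+1}}{\mu_{k+1}}-\frac{B_k}{\mu_k}
&=\frac{B_{k+1}}{\mu_{k+1}}\Big(1-\frac{\mu_{k+1}}{\mu_k}\Big)+\frac{B_{k+1}-B_k}{\mu_k}\\
&\le C'\chi n\ln\frac{\mu_k}{\mu_{k+1}}+\alpha_k\Big(\rho n-\frac{D_k}4\Big).
\end{aligned}
$$

Suppose $\mu_K>\epsilon\mu_0$. Summing over $k<K$ and using (9) and (11),

$$
\frac{\bar\alpha K}8\le\chi n+\Big(C'\chi+\frac{\rho+1}{1-\sigma_2}\Big)n\ln\frac1\epsilon . \qquad ■
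$$

### 6.2 Semidefinite Programs

Replace $\mathcal Q$ by the cone of positive semidefinite matrices of order $p\ge2$, with inner product $\frac12\operatorname{tr}(XZ)$, and put $n=p/2$. Write $\Lambda=\operatorname{Diag}\lambda$ and $\Omega=\operatorname{Diag}\omega$. An iterate now represents

$$
X=Q\Lambda Q^T,\qquad Z=Q^{-T}\Omega Q^{-1},
$$

with $Q$ invertible. A step replaces $Q$ by $QU$, where $U$ is the Cayley transform or the exponential of a skew-symmetric matrix $\alpha S$, as in [2]. System (6) uses

$$
\Delta X=Q(\Delta\Lambda+S\Lambda-\Lambda S)Q^T,\qquad
\Delta Z=Q^{-T}(\Delta\Omega+S\Omega-\Omega S)Q^{-1}.
$$

Call the iterate separated if $\lambda_j\ge2\lambda_{j+1}$ and $\omega_{j+1}\ge2\omega_j$ for all $j<p$. For large $\tau$, this is achieved by

$$
\lambda_j\leftarrow\tau^{-j}\lambda_j,\qquad \omega_j\leftarrow\tau^j\omega_j,\qquad Q\leftarrow Q\operatorname{Diag}(\tau^{j/2}).
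$$

The substitution preserves $X$, $Z$ and the products $u_j$. We use it in step 1. Finally, define $D$ by

$$
\mu D=\sum_j\Big(\frac{\omega_j}{\lambda_j}\Delta\lambda_j^2+\frac{\lambda_j}{\omega_j}\Delta\omega_j^2\Big)+4\sum_{j<l}(\lambda_j-\lambda_l)(\omega_l-\omega_j)S_{jl}^2 .
$$

**Theorem 6.2** *With these definitions, Theorem 4.1 holds for semidefinite programs with linearly independent constraints. If the primal and the dual are feasible, Algorithm 2 returns an $\epsilon$-solution in $O(p(\chi+\ln(1/\epsilon)))$ iterations, with $\chi$ given by (12).*

**Proof:** Apart from self-duality of the cone, the earlier proofs of these statements use the structure of $\mathcal Q$ only for separation, for (8), and for (S3) in Lemma 4.1. It remains to check the last two.

We have $(S\Lambda-\Lambda S)_{jl}=S_{jl}(\lambda_l-\lambda_j)$, and likewise for $\Omega$. These matrices have zero diagonal, and

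$$
\tfrac12\operatorname{tr}(\Delta X\Delta Z)=\tfrac12\sum_j\Delta\lambda_j\Delta\omega_j-\sum_{j<l}(\lambda_j-\lambda_l)(\omega_l-\omega_j)S_{jl}^2 .
$$

This gives (8). The Newton system is again square, so Lemma 3.1 holds.

For (S3), let $\eta=\alpha\sqrt{D/\gamma}\le1/4$, $F=\alpha\Lambda^{-1/2}S\Lambda^{1/2}$ and $H=\alpha\Lambda^{-1}\Delta\Lambda$. Then $\|H\|\le\eta$. For $j<l$, separation and centrality give

$$
4(\lambda_j-\lambda_l)(\omega_l-\omega_j)\ge\lambda_j\omega_l\ge\gamma\mu\,\lambda_j/\lambda_l .
$$

Bounding the spectral norm by the Frobenius norm, we get

$$
\|F\|^2\le\alpha^2\sum_{j<l}S_{jl}^2\Big(\frac{\lambda_j}{\lambda_l}+\frac{\lambda_l}{\lambda_j}\Big)\le\frac54\eta^2 .
$$

The power series of either update gives $\Lambda^{-1/2}U\Lambda^{1/2}=I+N$, where $N=F+E$ and

$$
\|E\|\le\frac{\|F\|^2}{2-\|F\|}\le\eta^2,\qquad \|N\|\le1.4\,\eta .
$$

Now

$$
\begin{aligned}
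\Lambda^{-1/2}Q^{-1}\big(X(\alpha)-X-\alpha\Delta X\big)Q^{-T}\Lambda^{-1/2}
&=(I+N)(I+H)(I+N)^T-(I+H+F+F^T)\\
&=E+E^T+NN^T+NH+HN^T+NHN^T .
\end{aligned}
$$

The norm of this matrix is at most $(2+1.96+2.8+0.49)\eta^2\le8\eta^2$. Hence $X(\alpha)\preceq X+\alpha\Delta X+8\eta^2X$.

The same argument applies to $Z$, because $\lambda_j\omega_l\ge\gamma\mu\,\omega_l/\omega_j$. In Lemma 4.1 we have $8\eta^2\le\kappa\alpha$, so (S3) follows. ■

## 7 Conclusion and Future Research

With the changes listed in § 1, the long-step infeasible Q method terminates on every primal and dual feasible SOCP with independent constraints. For solvable problems its iteration bound has the same order in $n$ as that of feasible long-step methods.

Our guarantee for SOCP and SDP concerns the averaged point, and we have not shown that the residuals of the rotated iterates tend to zero. Different primal and dual step sizes, the effect of the rescaling in floating point, and numerical performance remain to be studied.
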